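# Invariant soft interventions from a single change of variables

Claude

*Autonomous unpublished manuscript*

## Abstract

An intervention on a system at equilibrium can disturb variables that one would like to protect. Besserve and Schölkopf gave conditions under which a second, soft intervention keeps such a variable at its unintervened value over a range of model parameters. We give a short proof of their result that needs only the classical inverse and implicit function theorems. We add a shift to the auxiliary node, express this shift in terms of the node's parents and the invariance error, and set the error to zero. The corrected model has the same Jacobian as the original one at the reference point, so its equilibrium is also locally unique.

## 1 Introduction

Feedback makes the side effects of a policy hard to contain. For instance, a gain in energy efficiency lowers prices, and the resulting demand may cancel the savings. A natural remedy is to pair the policy with a compensating one, such as a tax. To be practical, the compensation should use only locally available information, and it should work when the parameters of the system vary.

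Besserve and Schölkopf (2022) formalize this problem in cyclic structural causal models. Their main theoretical result, Proposition 3 of that paper, provides such a compensation when the auxiliary node influences the protected node and its parents determine the parameters to first order. Their proof builds on two solvability propositions. It inverts a parameter map on its image, constructs and solves a model with a hard intervention on the protected node, inverts the response to a hard intervention on the auxiliary node, and composes the resulting maps.

In this paper, we replace that construction by the inversion of one map with block triangular Jacobian. No submanifold appears, and hard interventions serve only to read one hypothesis. We also obtain local uniqueness of the compensated equilibrium, which the original proof does not address. After recalling the setting, we illustrate the construction and state the result. The proof is in Appendix A.

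**Related work.** The statement, and the idea of using a rank condition to trade parameters for parents, are due to Besserve and Schölkopf (2022). We know of no other proof of it. Shift interventions in cyclic models were used for structure learning by Rothenhäusler et al. (2015), and their solvability under a contraction assumption was studied by Saha et al. (2025). In contrast, the shift serves here as a local coordinate. Solving for policy instruments in terms of targets goes back to Tinbergen (1952). Closest to our argument is indirect control in process engineering, where Hori et al. (2005) eliminate disturbances from a linear steady-state model by inverting the map from inputs and disturbances to measurements. Zhou et al. (2026) give an existence result for nonlinear functions of measurements in the related setting of self-optimizing control. Our contribution is to arrange this elimination so that one inversion proves the causal statement.

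## 2 Motivation and Background

### 2.1 Smooth causal models

A smooth structural causal model (SSCM) consists of a directed graph, possibly cyclic, and smooth assignments

$$x_l := f_l(\mathbf{Pa}_l,\theta_l),\qquad l=1,\dots,d,$$

where $\mathbf{Pa}_l$ lists the parents of node $l$. We collect the free parameters in $\theta$, of dimension $p$. An equilibrium is a solution of $x=f(x,\theta)$. The model is *locally diffeomorphic* at a reference equilibrium $(x^{\rm ref},\theta^{\rm ref})$ if

$$M=I-\partial_x f(x^{\rm ref},\theta^{\rm ref})$$

is invertible. All statements are local, so variables on manifolds are read in charts. We write nodes as scalars; vector-valued nodes are covered in Appendix B.

A *Lie intervention* on node $i$ lets a Lie group with identity $e$ act smoothly on $f_i$. We use only that the resulting assignments $f^u(x,\theta)$ are smooth in $(u,x,\theta)$, with $f^e=f$.

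### 2.2 Implicit functions

We rely on two classical facts (Lee, 2013, Appendix C).

- **Inverse function theorem.** A smooth map between open subsets of $\mathbb R^n$ with invertible Jacobian at a point restricts to a diffeomorphism between neighborhoods of that point and of its image.
- **Implicit function theorem.** Let $F(z,w)$ be smooth, with $F(z_0,w_0)=0$ and $\partial_zF(z_0,w_0)$ invertible. There are neighborhoods $U$ of $z_0$ and $W$ of $w_0$ such that, for each $w\in W$, the equation $F(z,w)=0$ has exactly one solution $z\in U$. This solution is smooth in $w$.

In particular, a locally diffeomorphic SSCM has a locally unique smooth equilibrium $x^*(\theta)$.

## 3 Intervening in smooth models

### 3.1 Solving for the shift

**Motivating example.** Take a multiplicative intervention $u>0$ on node 1 and a shift $s$ on node 3:

$$x_1:=u\theta_1,\qquad x_2:=\theta_2,\qquad x_3:=x_1+x_2+s,\qquad x_4:=x_1+x_3. \tag{1}$$

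We want $x_4$ to keep its unintervened value $x_4^*=2\theta_1+\theta_2$. The error is $E=x_4-x_4^*=2(u-1)\theta_1+s$. In terms of the error and the parents of node 3, the shift is

$$s=E+2(1/u-1)\,x_1 .$$

Dropping $E$ gives the feedback rule $s=2(1/u-1)x_1$, which contains no parameter. Under this rule both expressions for $s$ hold at equilibrium, so $E=0$. The general proof is this computation, with the inverse function theorem supplying the formula for $s$.

### 3.2 Invariant soft interventions

**Definition 1** (Besserve and Schölkopf, 2022). A Lie intervention on $i$ *leaves $j$ invariant by leveraging $k$* if, for each $u$ near $e$, one can replace $f_k$ by a soft intervention $f_k^{(u)}(\mathbf{Pa}_k,\theta)$ so that the intervened equilibrium satisfies $x_j^{(u)}(\theta)=x_j^*(\theta)$ for all $\theta$ near $\theta^{\rm ref}$.

**Remarks.** Although $\theta$ appears in this definition, its authors further ask that the compensation use the parents of $k$ and no parameter values. We meet this stronger requirement.

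Two quantities enter the hypotheses. The first is the Jacobian $J$ of $\theta\mapsto x^*_{\mathbf{Pa}_k}(\theta)$ at $\theta^{\rm ref}$. For the second, fix $\theta=\theta^{\rm ref}$ and replace the $k$-th assignment by $x_k:=\lambda$. Then $\partial x_j^*/\partial x_k$ is the derivative of $x_j$ at $\lambda=x_k^{\rm ref}$ along the resulting differentiable curve of equilibria through $x^{\rm ref}$.

**Proposition 1.** *Let an SSCM be locally diffeomorphic at $(x^{\rm ref},\theta^{\rm ref})$, with a Lie intervention on node $i$, and let $j,k\neq i$. Assume that*

- *(H1) $M$ remains invertible when its $j$-th row and column are deleted;*
- *(H2) $J$ has full column rank;*
- *(H3) $\partial x_j^*/\partial x_k\neq0$.*

*Then the intervention leaves $j$ invariant by leveraging $k$. More precisely, there are smooth functions $c(u,\mathbf{Pa}_k)$ and $g(u,\mathbf{Pa}_k)$, with $c(e,\cdot)=0$, such that the following hold for all $(u,\theta)$ near $(e,\theta^{\rm ref})$.*

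*(a) With the assignment $x_k:=f_k(\mathbf{Pa}_k,\theta_k)+c(u,\mathbf{Pa}_k)$, the intervened model has a unique equilibrium $x^{(u)}(\theta)$ near $x^{\rm ref}$. It is smooth in $(u,\theta)$ and satisfies $x_j^{(u)}(\theta)=x_j^*(\theta)$.*

*(b) The same point is an equilibrium under the parameter-free assignment $x_k:=g(u,\mathbf{Pa}_k)$. If $f_k$ has no free parameter, the two assignments coincide.*

The hypotheses are those of the original proposition, and the existence of an invariant equilibrium as in (b) is the conclusion of the original proof. Part (a) keeps the existing mechanism and adds a parameter-free correction. This creates no arrow. Since $c(e,\cdot)=0$, continuity shows that for $u$ near $e$ it also removes no dependence on a parent.

Hypothesis (H1) has one role. When $j=k$, it ensures by the implicit function theorem that the curve in (H3) exists, and the derivative then equals 1. It is not otherwise needed.

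## 4 Discussion

**Distinct invariant and auxiliary nodes.** The original proof writes the equilibrium value of the auxiliary node as a function of $u$ and $x_j^*(\theta)$. For $j\neq k$, this step needs amending. Model (1), without the shift, satisfies (H1)–(H3) with $(i,j,k)=(1,4,3)$. Invariance forces $x_3=(2-u)\theta_1+\theta_2$, which is not a function of $u$ and $2\theta_1+\theta_2$. Our argument has no such step.

**The case of multiple equilibria.** Uniqueness cannot in general be added to (b). Consider

$$x_1:=ux_2,\qquad x_2:=x_1/2+\theta,$$

with $i=1$ and $j=k=2$. The hypotheses hold, and $x^*(\theta)=(2\theta,2\theta)$. A parameter-free replacement of the second assignment removes $\theta$ from the model altogether. Invariance then requires this one model to have an equilibrium with $x_2=2\theta$ for every nearby $\theta$, so it has a continuum of equilibria. This is why (a) retains $f_k$.

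## 5 Conclusion

Near the reference point, the intervention parameter, suitable parents of the auxiliary node and the invariance error form a coordinate system on the shifted equilibria. Reading off the shift at zero error gives an invariant soft intervention. Like the original result, this is a local statement, and it gives no bound on the size of the admissible interventions.

## Appendix A. Proof of Proposition 1

Choose coordinates in which $x^{\rm ref}$, $\theta^{\rm ref}$ and $e$ are $0$, and let $\delta_k$ be the $k$-th basis vector.

**Add a shift.** Since $M$ is invertible, the equation

$$x=f^u(x,\theta)+s\,\delta_k \tag{2}$$

has a locally unique smooth solution $X(u,\theta,s)$. It satisfies $X(0,\theta,0)=x^*(\theta)$ and $M\,\partial_sX(0)=\delta_k$.

The curve in (H3) solves every structural equation except possibly the $k$-th, so its tangent $v$ satisfies $Mv=t\delta_k$ for some $t$. Hence $v=t\,\partial_sX(0)$, and $v_j\neq0$ gives $b:=\partial_sX_j(0)\neq0$.

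**Change variables.** Define the error $E(u,\theta,s)=X_j(u,\theta,s)-x_j^*(\theta)$, so that $E(0,\theta,0)=0$. By (H2), there is a set $Q$ of $p$ parents of $k$ whose rows in $J$ form an invertible matrix $J_Q$. At the origin, the map $\Phi(u,\theta,s)=(u,X_Q,E)$ has Jacobian

$$\begin{pmatrix} I&0&0\\ *&J_Q&*\\ *&0&b\end{pmatrix}.$$

This matrix is invertible, and the last row of its inverse is $(*,0,1/b)$. So $\Phi$ has a smooth local inverse, which we write $(u,q,\varepsilon)\mapsto\big(u,\Theta(u,q,\varepsilon),S(u,q,\varepsilon)\big)$, and

$$s=S(u,X_Q,E),\qquad \partial_qS(0)=0,\qquad \partial_\varepsilon S(0)=1/b. \tag{3}$$

On small boxes around the origin, $S$ is therefore strictly monotone in $\varepsilon$, and $E$ is strictly monotone in $s$.

**Set the error to zero.** Define

$$c(u,\mathbf{Pa}_k)=S(u,x_Q,0).$$

Since $S(0)=0$ and $\partial_qS(0)=0$, the corrected model $x=f^u(x,\theta)+S(u,x_Q,0)\,\delta_k$ has the same reference equilibrium and the same matrix $M$ as the original one. It thus has a locally unique smooth equilibrium $x^{(u)}(\theta)$.

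This equilibrium solves (2) with $s=S(u,x_Q^{(u)}(\theta),0)$. For small $(u,\theta)$, both $x^{(u)}(\theta)$ and $s$ are small, so $x^{(u)}(\theta)=X(u,\theta,s)$ by uniqueness. Comparing with (3),

$$S(u,X_Q,E)=s=S(u,X_Q,0).$$

Monotonicity gives $E=0$, that is, $x_j^{(u)}(\theta)=x_j^*(\theta)$. This proves (a).

Because $E=0$, we also have $\theta=\Theta(u,x_Q^{(u)}(\theta),0)$. So (b) holds with

$$g(u,\mathbf{Pa}_k)=f_k\big(\mathbf{Pa}_k,\Theta_k(u,x_Q,0)\big)+c(u,\mathbf{Pa}_k).$$

Finally, if $(0,\theta,s)=\Phi^{-1}(0,q,0)$, then $E(0,\theta,s)=0=E(0,\theta,0)$, so $s=0$ by monotonicity. This says that $c(e,\cdot)=0$. ∎

## Appendix B. Vector-valued nodes

The dimensions of nodes other than $j$ and $k$ play no role above. If $j$ or $k$ is vector-valued, read (H3) as surjectivity of $\partial x_j^*/\partial x_k$. This agrees with (H3) for scalar $x_j$, and follows from (H1) when $j=k$.

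In the proof, $\delta_k$ becomes the inclusion of the $k$-th block, and $Mv=\delta_kt$ for a square matrix $t$. Since $v_k=I$, the matrix $v$ is injective, so $t$ is invertible and $b=v_jt^{-1}$ is surjective. Restrict $s$ to a subspace on which $b$ is bijective.

The rest of the proof is unchanged, with $b^{-1}$ in place of $1/b$ and injectivity in place of monotonicity. Indeed, by the mean value inequality, a smooth map on a box is injective when its derivative stays sufficiently close to a fixed invertible matrix.
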